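\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IL}{\mathbb{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.}\ }
\newcommand{\sq}{\hfill$\blacksquare$\medskip}

\title{Accuracy versus order in model reduction of\\ coercive linear switched systems}
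\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many states are needed to approximate a linear switched system to accuracy $\varepsilon$ in $L_2$ gain, uniformly over all switching signals. The systems considered have one input, one output, $D$ modes, a common positive definite mass matrix and no state jumps. The modes are coercive in a common norm, with contrast at most $\kappa$. Dimension and stiffness are unrestricted. For large $\kappa$ and small $\varepsilon$, the order needed in the worst case is $(1/\varepsilon)^{\Theta(\kappa\log D)}$. For $D\geq3$ symmetric modes it is $(1/\varepsilon)^{\Theta(\sqrt\kappa\log D)}$. For two symmetric modes the exponent lies between constant multiples of $\kappa^{1/4}$ and $\kappa^{1/2}$. The upper bounds are attained by stable Galerkin models on nested rational Krylov spaces. The lower bounds hold for all reduced switched models, including those with coupling matrices produced by the Loewner framework. We also prove that, under arbitrary switching, coupling matrices never help to approximate a system without jumps. In particular, a two-mode Loewner model of such a system is no better than the zero model in the worst case, unless an explicit data matrix has an eigenvalue of modulus one.
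\end{abstract}

\section{Introduction}

Model order reduction (MOR) replaces a large dynamical system by a small one with nearly the same input-output behavior. It can succeed only if the order required for a given accuracy does not grow with the size of the original model. For linear diffusion problems this is well understood. The eigenvalues of the Gramians decay exponentially, at a rate that depends only logarithmically on the stiffness \cite{Pe,BT}.

A linear switched system (LSS) moves among finitely many linear subsystems, called modes, as directed by a switching signal. A typical large example is heat conduction in a machine whose contact surfaces change during operation. The signal is rarely known when the reduced model is built, so one model should be accurate for all signals.

Several reduction methods for LSS come with error bounds. For balanced truncation, bounds are known for Gramians that solve matrix inequalities \cite{PWL}, for sufficiently long dwell times \cite{GPAF}, and for bilinear Gramians under an additional assumption \cite{PGB}. Switching of low rank is treated in \cite{SU}, and certified reduction for optimal control in \cite{KMUV1,KMUV2}. These bounds involve neglected singular values or residuals of the system at hand, and leave open how fast these quantities decay. Widths of reachable sets of bilinear systems are estimated in \cite{ZFB}, for a bounded bilinear term and without an explicit rate.

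Gosea, Petreczky and Antoulas \cite{GPA} extended the Loewner framework to LSS. Their models have a separate state space for each mode, and coupling matrices transfer the state at each switch. They put forward the trade-off between accuracy and complexity as a main benefit, and demonstrate it on a heat conduction model of order $16626$. They also note that their result on this trade-off is qualitative. This raises two questions. What is the best trade-off that any method can offer? And what do the coupling matrices contribute to it?

We answer the first question for coercive single-input, single-output LSS with a common mass matrix and no jumps (Theorem~\ref{thm:main}). The required order is bounded independently of dimension and stiffness, but it is a power of $1/\varepsilon$. For large contrast $\kappa$, the exponent is of order $\kappa\log D$ in general, and of order $\sqrt\kappa\log D$ for $D\geq3$ symmetric modes. For two symmetric modes we obtain only the range from $\kappa^{1/4}$ to $\kappa^{1/2}$. The dependence on the contrast may be compared with stationary diffusion with piecewise constant coefficients, where rates independent of the contrast are available \cite{CDDS}.

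The second question has a complete answer for systems without jumps under arbitrary switching (Theorem~\ref{thm:zeno}). Every model with coupling matrices can be replaced by one without them, with no larger error and with at most as many states as its smallest mode.

Some of the tools have a history. Kressner and Uschmajew \cite{KU} derive algebraic rates from a contraction that multiplies ranks by a bounded factor. In our setting this applies when the stiffness is bounded. To remove that restriction we combine the Peaceman--Rachford splitting \cite{PR,BGN}, an adaptive choice of tangential interpolation data (compare \cite{DSZ}), and a truncation of sparse grid type \cite{Sm}. The lower bounds use Warren's theorem \cite{Wa}. Turning a vector by many nearby projections, and simulating many projections by a few, are ideas familiar from \cite{KP}. Our simulation must keep the contrast under control, and uses Maxwell's switched capacitor \cite{Ma}. The proof of Theorem~\ref{thm:zeno} resembles the quantum Zeno effect \cite{MS}.

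Section 2 contains the definitions and the two theorems. Section 3 treats interpolation without switching, and Section 4 constructs the reduced models. Sections 5 and 6 prove the lower bounds in the general and in the symmetric case. Section 7 deals with coupling matrices, and Section 8 concludes.

\section{Linear switched systems}

All system matrices are real. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for operator norms and $L_2$ norms.

\begin{definition}
An LSS with modes $q=1,\dots,D$ is a system
\[
\Sigma:\quad E_{\sigma(t)}\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad y=C_{\sigma(t)}x,\qquad x(0)=0,
\]
with scalar $u,y$ and invertible $E_q\in\IR^{n_q\times n_q}$. The switching signal $\sigma$ is piecewise constant, with finitely many switches in every bounded interval. At a switch from $p$ to $q$, the state obeys $E_qx(t+)=K_{p,q}x(t-)$, where $K_{p,q}$ is a coupling matrix. The order of $\Sigma$ is $\max_qn_q$. The system is \emph{jump-free} if all $E_q$ and $K_{p,q}$ equal one matrix $E$.
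\end{definition}

The error between two LSS with the same set of modes is
\[
\dist(\Sigma,\hat\Sigma)=\sup_{T>0}\ \sup_\sigma\ \sup_{\|u\|_{L_2(0,T)}\leq1}\|y-\hat y\|_{L_2(0,T)}.
\]
Thus $\dist(\Sigma,0)$ is the $L_2$ gain of $\Sigma$ under arbitrary switching.

\begin{definition}\label{def:class}
Let $\kappa\geq1$. The class $\cC(D,\kappa)$ of \emph{coercive LSS of contrast $\kappa$} consists of the jump-free LSS with $D$ modes and $E=E^T>0$ for which there is $S=S^T>0$ such that, for all $q$ and $x$,
\begin{gather*}
-x^TA_qx\geq x^TSx,\qquad \|S^{-1/2}A_qS^{-1/2}\|\leq\kappa,\\
|S^{-1/2}B_q|\leq1,\qquad |S^{-1/2}C_q^T|\leq1.
\end{gather*}
The subclass in which every $A_q$ is symmetric is denoted by $\cC_s(D,\kappa)$.
\end{definition}

No relation between $E$ and $S$ is required, so the stiffness is arbitrary. The conditions on $B_q,C_q$ are normalizations. Along solutions,
\[
\tfrac12\tfrac{d}{dt}\,x^TEx\leq-|S^{1/2}x|^2+|S^{1/2}x|\,|u|.
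\]
Hence these systems are quadratically stable, $\|S^{1/2}x\|\leq\|u\|$, and the gain is at most one.

\begin{example}
{\rm Consider heat conduction on a bounded Lipschitz domain $\Omega$, with fixed heat capacity and with the forms
\[
\int_\Omega k_q\nabla v\cdot\nabla w+\int_{\partial\Omega}h_qvw.
\]
Suppose that the coefficients are measurable, with $0<k_0\leq k_q\leq\kappa k_0$ and $0<h_0\leq h_q\leq\kappa h_0$. Let the source and the observation be bounded functionals on $H^1(\Omega)$. After a mesh-independent scaling of $u$ and $y$, every conforming finite element discretization belongs to $\cC_s(D,\kappa)$.}
\end{example}

\begin{definition}
Let $r(\varepsilon)=r(\varepsilon;D,\kappa)$ be the least $r$ such that every $\Sigma\in\cC(D,\kappa)$ admits an LSS $\hat\Sigma$ of order at most $r$ with $\dist(\Sigma,\hat\Sigma)\leq\varepsilon$. Here $\hat\Sigma$ is arbitrary, and may have coupling matrices. Define $r_s(\varepsilon)$ in the same way for $\cC_s(D,\kappa)$.
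\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2,\kappa_0,\varepsilon_0>0$ such that, for $\kappa\geq\kappa_0$ and $0<\varepsilon\leq\varepsilon_0$,
\begin{align*}
(1/\varepsilon)^{c_1\kappa\ln D}&\leq r(\varepsilon)\leq(1/\varepsilon)^{c_2\kappa\ln D}&&(D\geq2),\\
(1/\varepsilon)^{c_1\sqrt\kappa\ln D}&\leq r_s(\varepsilon)\leq(1/\varepsilon)^{c_2\sqrt\kappa\ln D}&&(D\geq3),\\
(1/\varepsilon)^{c_1\kappa^{1/4}}&\leq r_s(\varepsilon)\leq(1/\varepsilon)^{c_2\sqrt\kappa}&&(D=2).
\end{align*}
The upper bounds are attained by Galerkin projections, which belong to the same class as the original system.
\end{theorem}

For a path of modes $q_0,\dots,q_k$ in which consecutive modes differ, the \emph{path matrix} is
\[
E_{q_k}^{-1}K_{q_{k-1},q_k}\cdots E_{q_1}^{-1}K_{q_0,q_1}.
\]
It is called a \emph{loop matrix} if $q_k=q_0$. For $k=0$ it is the identity.

\begin{theorem}\label{thm:zeno}
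Let $\Sigma$ be any jump-free LSS, and let $\hat\Sigma$ be an LSS with $\dist(\Sigma,\hat\Sigma)\leq\varepsilon<\infty$. Then there is a jump-free LSS $\tilde\Sigma$ with $\dist(\Sigma,\tilde\Sigma)\leq\varepsilon$. Its order is at most the number of eigenvalues of modulus one, counted with multiplicity, of each loop matrix of $\hat\Sigma$. In particular, it is at most the smallest mode dimension of $\hat\Sigma$.
\end{theorem}

\section{Rational interpolation without switching}

Let $E=E^T>0$. For a subspace $\cV\subseteq\IR^n$ with orthonormal basis matrix $V$, put
\[
M(s)=(sE+I)^{-1},\qquad M_\cV(s)=V(sV^TEV+I)^{-1}V^T.
\]
For $s\geq0$, the vector $M_\cV(s)b$ is the orthogonal projection of $M(s)b$ onto $\cV$ in the inner product given by $sE+I$. Consequently $0\leq M_\cV(s)\leq M(s)\leq I$, and $M_\cV(s)$ increases with $\cV$. It also decreases with $s$. The squared projection error is
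\begin{equation}\label{eq:delta}
\Delta_\cV(s,b):=b^T\big(M(s)-M_\cV(s)\big)b\ \geq\ |M(s)b-M_\cV(s)b|^2.
\end{equation}

We need to approximate $M$ on a whole subspace of directions, at a cost that is linear in its dimension and independent of $E$. This is achieved by choosing the interpolation points in decreasing order.

\medskip\noindent
\textbf{Procedure 1.} Given a subspace $\cW$ and $0<\eta\leq1$, start with $\cZ_0=\{0\}$. Among the pairs $(s,b)$ with $s\geq0$, $b\in\cW$, $|b|=1$ and $\Delta_{\cZ_{i-1}}(s,b)\geq\eta^6$, choose $(s_i,b_i)$ with $s_i$ largest. Put
\[
\cZ_i=\cZ_{i-1}+\operatorname{span}\{M(s_i)b_i\}.
\]
When there is no such pair, stop and call the result $\cZ(\cW,\eta)$.

\medskip
The set of admissible pairs is compact, because $M(s)\to0$ as $s\to\infty$.

\begin{lemma}\label{lem:sweep}
Procedure 1 stops, and $\dim\cZ(\cW,\eta)\leq\eta^{-6}\dim\cW$. If $W$ is an orthonormal basis matrix of $\cW$, then every $\cV\supseteq\cZ(\cW,\eta)$ satisfies
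\[
\sup_{\omega\in\IR}\big\|\big(M(i\omega)-M_\cV(i\omega)\big)W\big\|\leq2\eta.
\]
\end{lemma}

\pf{Lemma~\ref{lem:sweep}}
The sets of admissible pairs shrink, so $s_1\geq s_2\geq\cdots$. Put $t_0=0$ and $t_i=\operatorname{tr}W^TM_{\cZ_i}(s_i)W$. The matrix $M_{\cZ_i}(s_i)-M_{\cZ_{i-1}}(s_i)$ is positive semidefinite, and its quadratic form at $b_i$ equals $\Delta_{\cZ_{i-1}}(s_i,b_i)$. Therefore
\[
t_i\geq\operatorname{tr}W^TM_{\cZ_{i-1}}(s_i)W+\eta^6\geq t_{i-1}+\eta^6.
\]
Since $t_i\leq\dim\cW$, the first claim follows.

The function $F(s)=(M(s)-M_\cV(s))W$ is analytic off the negative real axis. By (\ref{eq:delta}), $\|F(s)\|\leq\eta^3$ for $s\geq0$. If $0\leq\arg s\leq3\pi/4$, then $|1+s\lambda|\geq1/\sqrt2$ for all $\lambda\geq0$, so $\|F(s)\|\leq2\sqrt2$. The three lines theorem, in the variable $\log s$, gives
\[
\|F(i\omega)\|\leq(\eta^3)^{1/3}(2\sqrt2)^{2/3}=2\eta\qquad(\omega>0).
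\]
Negative $\omega$ follow by conjugation. \sq

\section{Construction of reduced order models}

Let $\Sigma\in\cC(D,\kappa)$ with $D\geq2$. After a congruence transformation we may assume $S=I$. Put
\[
c=\kappa\ \text{ in general},\qquad c=\sqrt\kappa\ \text{ if }\Sigma\in\cC_s(D,\kappa),\qquad\gamma=1-\frac1{2c}.
\]

\subsection{An expansion valid for all switching signals}

Define
\[
R_q=(cI-A_q)^{-1},\qquad N_q=(cI+A_q)R_q=2cR_q-I.
\]
Coercivity gives $\|R_q\|\leq1/(c+1)$. Moreover $\|N_q\|\leq\gamma$. Indeed, for $c=\kappa$,
\[
|(cI+A_q)x|^2=|(cI-A_q)x|^2+4c\,x^TA_qx\leq(1-1/\kappa)\,|(cI-A_q)x|^2.
\]
In the symmetric case, the eigenvalues of $N_q$ are $(c-\lambda)/(c+\lambda)$ with $1\leq\lambda\leq c^2$.

Let $G$ be the causal operator on $L_2(0,\infty;\IR^n)$ with transfer function $M(s/c)$, and let $U=2G-I$. Both have norm at most one, since $2M(i\omega)-I$ is unitary. Fix $\sigma$ and $u$ with $\|u\|\leq1$. Write $R$ and $N$ for multiplication by $R_{\sigma(t)}$ and $N_{\sigma(t)}$, and put $f=B_\sigma u$ and $w=(cI-A_\sigma)x$.

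The state equation reads $E\dot x+cx=Nw+f$, that is, $cx=G(Nw+f)$. Since $w+Nw=2cx$, we obtain $w=UNw+2Gf$. Hence
\begin{equation}\label{eq:series}
y=C_\sigma\sum_{k\geq0}Rw_k,\qquad w_0=2Gf,\qquad w_k=UNw_{k-1}.
\end{equation}
As $\|w_k\|\leq2\gamma^k$, the tails satisfy
\begin{equation}\label{eq:tail}
\sum_{k\geq p}\|Rw_k\|\leq4\gamma^p.
\end{equation}

\subsection{The projection space}

About $c\ln(1/\varepsilon)$ terms of (\ref{eq:series}) matter. Applying Procedure 1 with accuracy $\varepsilon$ at each step would give an order exponential in $c\ln^2(1/\varepsilon)$. We therefore split each term into pieces of decreasing size, and treat small pieces less accurately.

For an integer $l\geq1$ let
\[
\cY_l(\cW)=\cW+\sum_{i=1}^l\cZ(\cW,4^{-i}),\qquad\text{so that}\quad\dim\cY_l(\cW)\leq2\cdot4^{6l}\dim\cW.
\]
For a tuple $\lambda=(l_1,\dots,l_k)$ of positive integers, call $k$ its length and $|\lambda|=l_1+\dots+l_k$ its weight. The tuple obtained by appending $l$ is written $\lambda l$.

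\medskip\noindent
\textbf{Procedure 2.} Given an integer $p\geq1$, put $L=6p$ and $\cW_\emptyset=\operatorname{span}\{B_1,\dots,B_D\}$. Define recursively
\[
\cX_{\lambda l}=\cY_l(\cW_\lambda),\qquad\cW_{\lambda l}=\cX_{\lambda l}+\sum_{q=1}^DR_q\cX_{\lambda l}.
\]
Let $V$ be an orthonormal basis matrix of $\cV=\sum_{|\lambda|\leq L}\cW_\lambda$. The reduced model $\hat\Sigma$ is the jump-free LSS with matrices $V^TEV$, $V^TA_qV$, $V^TB_q$ and $C_qV$.

\begin{proposition}\label{prop:upper}
For all $D\geq2$ and $\kappa\geq1$, the model $\hat\Sigma$ belongs to the same class as $\Sigma$, has order at most $D^{97p}$, and satisfies
\[
\dist(\Sigma,\hat\Sigma)\leq11\,e^{-p/(2c)}.
\]
\end{proposition}

\pf{Proposition~\ref{prop:upper}}
Orthogonal projection preserves symmetry and the conditions of Definition~\ref{def:class}. There are $2^L$ tuples of weight at most $L$, and $\dim\cW_\lambda\leq D\,(2^{13}(D+1))^{|\lambda|}$. Hence
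\[
\dim\cV\leq D\,(2^{14}(D+1))^L\leq D^{16L+1}\leq D^{97p}.
\]

\emph{Splitting the terms.} Let $g$ be a signal with values in $\cW_\lambda$. Let $G_l$ have transfer function $M_{\cX_{\lambda l}}(s/c)$, and put $G_0=0$. By Lemma~\ref{lem:sweep}, $\|(G-G_l)g\|\leq2\cdot4^{-l}\|g\|$. Thus $Gg=\sum_{l\geq1}(G_l-G_{l-1})g$. The $l$th term has values in $\cX_{\lambda l}$, because these spaces increase with $l$, and its norm is at most $10\cdot4^{-l}\|g\|$.

Since $\cW_\lambda\subseteq\cX_{\lambda1}$, both $2Gg$ and $Ug$ have decompositions of the same kind, with bounds $24\cdot4^{-l}\|g\|$. Also, $N$ maps signals with values in $\cX_\lambda$ to signals with values in $\cW_\lambda$. By induction on $k$,
\[
w_k=\sum_{\lambda\text{ of length }k+1}w_\lambda,\qquad w_\lambda(t)\in\cX_\lambda,\qquad\|w_\lambda\|\leq24^{k+1}4^{-|\lambda|}.
\]
Summing the geometric series gives
\begin{equation}\label{eq:weighted}
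\sum_{\lambda\text{ of length }k+1}2^{|\lambda|}\|w_\lambda\|\leq24^{k+1}.
\end{equation}

\emph{Comparing the operators.} Regard the reduced state as an element of $\cV$, and let $P=VV^T$. Then (\ref{eq:series}) and (\ref{eq:tail}) hold for $\hat\Sigma$, with the same norm bounds and with the operators
\[
\hat R_q=V(cI-V^TA_qV)^{-1}V^T,\qquad\hat N_q=2c\hat R_q-P,\qquad\hat U=2\hat G-P.
\]
Here $\hat G$ has transfer function $M_\cV(s/c)$. If $g$ has values in $\cW_\lambda$, then
\begin{equation}\label{eq:consG}
\max\big\{\|2(G-\hat G)g\|,\ \|(U-\hat U)g\|\big\}\leq4\cdot2^{|\lambda|-L}\|g\|.
\end{equation}
For $|\lambda|\geq L$ this follows from the norm bounds. For $|\lambda|<L$, the space $\cV$ contains $\cY_{L-|\lambda|}(\cW_\lambda)$, so $Pg=g$ and Lemma~\ref{lem:sweep} applies.

If $g$ has values in $\cX_\lambda$, then
\begin{equation}\label{eq:consN}
\|(R-\hat R)g\|\leq2^{|\lambda|-L}\|g\|,\qquad\|(N-\hat N)g\|\leq2\cdot2^{|\lambda|-L}\|g\|.
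\end{equation}
For $|\lambda|>L$ this again follows from the norm bounds. For $|\lambda|\leq L$, both $g$ and $Rg$ have values in $\cV$, and the left sides vanish.

\emph{Summing the errors.} Let $d_k=\|w_k-\hat w_k\|$. By (\ref{eq:consG}), $d_0\leq4\cdot2^{-L}$. For $k\geq1$,
\[
w_k-\hat w_k=(U-\hat U)Nw_{k-1}+\hat U(N-\hat N)w_{k-1}+\hat U\hat N(w_{k-1}-\hat w_{k-1}).
\]
By (\ref{eq:weighted})--(\ref{eq:consN}), $d_k\leq d_{k-1}+6\cdot24^k2^{-L}$, and so $d_k\leq24^{k+1}2^{-L}$. Using (\ref{eq:consN}) once more,
\[
\sum_{k<p}\|Rw_k-\hat R\hat w_k\|\leq\sum_{k<p}2\cdot24^{k+1}2^{-L}\leq3\,(24/64)^p\leq3\gamma^p.
\]
Adding the two tails (\ref{eq:tail}) gives $\|y-\hat y\|\leq11\gamma^p\leq11e^{-p/(2c)}$. \sq

\section{Lower bounds -- the general case}

\subsection{A counting argument}

A \emph{block} is a switching signal on a bounded interval. Fix integers $b\geq2$ and $L\geq24$. Suppose that we are given a start block and an end block, each of duration one, and at most $2b$ inner blocks. Consider $b^L$ signals $\sigma_w$, each made of the start block, then $2L$ inner blocks, then the end block.

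Apply $u=1$ during the start block and $u=0$ afterwards. Let $Y_w(\Sigma)$ be the integral of the output over the end block of $\sigma_w$.

\begin{lemma}\label{lem:count}
Suppose that for every sign vector $s=(s_w)\in\{\pm1\}^{b^L}$ there is an LSS $\Sigma_s$ with $s_wY_w(\Sigma_s)>\varepsilon$ for all $w$. Then, for some $s$, every LSS within distance $\varepsilon$ of $\Sigma_s$ has order at least $b^{L/8}$.
\end{lemma}

\pf{Lemma~\ref{lem:count}}
Suppose that each $\Sigma_s$ has an approximant $\hat\Sigma_s$ of order at most $r$ and error at most $\varepsilon$. By the Cauchy--Schwarz inequality, $|Y_w(\Sigma_s)-Y_w(\hat\Sigma_s)|\leq\varepsilon$. Hence $Y_w(\hat\Sigma_s)$ has sign $s_w$.

For a model of order at most $r$, take as variables the entries of the following objects, padded with zeros:
\begin{itemize}
\item the state at the end of the start block;
\item for each ordered pair of blocks whose second member is inner, the matrix that carries the state from the end of the first to the end of the second;
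\item for each inner block, the row that maps the state at its end to the output integral over a subsequent end block.
\end{itemize}
Coupling matrices are included in these objects. There are at most $\nu=9b^2r^2$ variables, and each $Y_w$ is a fixed polynomial of degree $2L+2$ in them.

Warren's theorem \cite{Wa} states that $N\geq\nu$ real polynomials of degree at most $d$ in $\nu$ variables take at most $(4edN/\nu)^\nu$ sign vectors without zero entries. Here $N=b^L\geq2^{24}$, and all $2^N$ sign vectors occur. So either $\nu>N$, or
\[
N\leq\nu\log_2\big(4e(2L+2)N\big)\leq2\nu\log_2N\leq\nu\sqrt N.
\]
In both cases $9b^2r^2\geq b^{L/2}$. Hence $r\geq b^{L/4-3}\geq b^{L/8}$. \sq

\subsection{Transport through two trees}\label{sec:trees}

Take two complete $b$-ary trees of depth $L$ and identify their leaves. The vertices form layers $0,\dots,2L$. The roots, called \emph{in} and \emph{out}, lie in layers $0$ and $2L$. An edge between layers $k-1$ and $k$ has \emph{height} $k$. In each tree, label the edges from a vertex to its children by $1,\dots,b$. Each leaf $w$ determines a path of $2L$ edges from \emph{in} to \emph{out}.

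Let $\IR^n$ have an orthonormal basis $e_v$ indexed by the vertices. The sign vector $s$ enters through one convention:
\begin{quote}
in every formula attached to edges of height $L+1$, the vector $e_w$ of a leaf $w$ is replaced by $s_we_w$.
\end{quote}
The input vector is $e_{\rm in}$ and the output row is $e_{\rm out}^T$. The signal $\sigma_w$ will carry the state along the path through $w$, where it acquires the sign $s_w$. The aim is to lose as little amplitude per edge as possible.

\begin{proposition}\label{prop:gen}
Let $D\geq2$, $\kappa\geq7$, $b=2\lfloor D/2\rfloor$ and $L\geq24$. If $\varepsilon\leq\frac13e^{-10L/\kappa}$, then $r(\varepsilon)\geq b^{L/8}$.
\end{proposition}

\pf{Proposition~\ref{prop:gen}}
We use $b$ modes, indexed by a parity and by $q\in\{1,\dots,b/2\}$. Here and below, any remaining modes are copies of these.

For a given mode, consider all triples consisting of a vertex and its children with labels $2q-1$ and $2q$, where the height of the two edges has the given parity. These triples are disjoint. On the span of each triple, let $J$ generate the rotation with unit angular speed about the sum of the three basis vectors. Let $J=0$ on the orthogonal complement of all triples. Then $J^T=-J$ and $\|J\|=1$. With
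\[
E=S=I,\qquad A=-I+(\kappa-1)J,
\]
we obtain a system $\Sigma_s\in\cC(D,\kappa)$.

Rotations by $2\pi/3$ and $4\pi/3$ are the two cyclic permutations of a triple. An inner block holds one mode for the time needed for one of these rotations. There are $2b$ such blocks, each of duration at most $4\pi/(3(\kappa-1))\leq5/\kappa$. For each edge, one of them moves the state across that edge, up to the scalar decay $e^{-t}$.

The start block uses an even mode, for which $Je_{\rm in}=0$. The end block uses an odd mode, for which $Je_{\rm out}=0$. Following the path through $w$ gives
\[
s_wY_w(\Sigma_s)\geq(1-e^{-1})^2e^{-10L/\kappa}>\varepsilon.
\]
Lemma~\ref{lem:count} applies. \sq

\begin{remark}
{\rm In these systems $E=I$, each $A_q$ is normal with three distinct eigenvalues, and the test signals have dwell time at least $2/\kappa$. Thus the bound requires neither complicated subsystems nor arbitrarily fast switching.}
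\end{remark}

\section{Lower bounds -- the symmetric case}

A symmetric mode cannot rotate the state. It can, however, turn it with little loss by strongly damping a direction that changes slowly. This requires many modes, and the main task is to simulate them with two or three.

\begin{proposition}\label{prop:sym}
Put $c_*=\sqrt\kappa$ if $D\geq3$, and $c_*=\kappa^{1/4}$ if $D=2$. Assume $c_*>480$, and let $b=2\max\{1,\lfloor D/3\rfloor\}$ and $L\geq24$. If $\varepsilon\leq\frac1{600}e^{-2400L/c_*}$, then $r_s(\varepsilon)\geq b^{L/8}$.
\end{proposition}

The proof occupies Sections~\ref{sec:ideal}--\ref{sec:cap}. We keep the graph and the sign convention of Section~\ref{sec:trees}, and put
\begin{equation}\label{eq:par}
\rho=\frac{c_*^2}{18},\qquad\alpha=1+\frac{225\rho}{\rho+1},\qquad\mu=\frac{\rho(\rho-1)^2}{2\alpha(\rho+1)(2\rho+1)}.
\end{equation}
Then $\alpha\leq226$ and $\mu\geq\rho/3200=(c_*/240)^2>4$. By Lemma~\ref{lem:count}, it suffices to find $\Sigma_s\in\cC_s(D,\kappa)$ with
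\begin{equation}\label{eq:goal}
s_wY_w(\Sigma_s)>\tfrac1{600}\,e^{-10L/\sqrt\mu}\qquad\text{for all }s,w.
\end{equation}
These are finitely many strict inequalities. We prove them first for an ideal system. They then persist under three successive approximations, whose parameters can be chosen independently of $s$ and $w$.

\subsection{An ideal system}\label{sec:ideal}

Partition the edges into sets $\cM_{a,q}$. The index $a\in\{1,2,3,4\}$ records the parities of the height and of the label, and $q=\lceil\text{label}/2\rceil$. Each $\cM_{a,q}$ is a matching. Write edges as $(v,v')$, with $v$ in the earlier layer.

Let $f_1,\dots,f_8$ be the standard basis of $\IR^8$, and let $P_q$ be the matrix with rows
\[
\tfrac1{\sqrt2}\,(f_{2a-1}\otimes e_{v'}-f_{2a}\otimes e_v)^T,\qquad(v,v')\in\cM_{a,q},\quad a=1,\dots,4.
\]
These rows are orthonormal. For $\ell\in\IR^8$, define a symmetric matrix $F(q,\ell)$ by
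\[
x^TF(q,\ell)x=|x|^2+2\mu\,|P_q(\ell\otimes x)|^2.
\]
The ideal system is $\alpha\dot x=-\alpha F(q,\ell)x+e_{\rm in}u$, $y=e_{\rm out}^Tx$.

In the start and end blocks take $q=1$ and $\ell=0$. In the inner block $(a,q)$ take
\[
\ell(t)=f_{2a-1}\cos\phi+f_{2a}\sin\phi,\qquad\phi=\sqrt\mu\,t,\qquad0\leq t\leq\frac{\pi}{2\sqrt\mu}.
\]
There are $2b$ inner blocks. During such a block the planes of the edges of $\cM_{a,q}$ evolve independently, and all other coordinates decay separately. In the plane of $(v,v')$, write
\[
x=e^{-t}\big[p_1\,(e_v\cos\phi+e_{v'}\sin\phi)+p_2\,(e_{v'}\cos\phi-e_v\sin\phi)\big].
\]
Then $\dot p_1=\sqrt\mu\,p_2$ and $\dot p_2=-\sqrt\mu\,p_1-\mu p_2$. If $x(0)=e_v$, it follows that
\[
\ddot p_1+\mu\dot p_1+\mu p_1=0,\qquad p_1(0)=1,\quad\dot p_1(0)=0.
\]
The characteristic roots are $-\lambda_1$ and $-\lambda_2$, with $0<\lambda_1<2<\lambda_2$. Hence
\[
p_1(t)=\frac{\lambda_2e^{-\lambda_1t}-\lambda_1e^{-\lambda_2t}}{\lambda_2-\lambda_1}\geq e^{-2t}.
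\]
So the block maps $e_v$ to a vector whose $e_{v'}$ coordinate is at least $e^{-5/\sqrt\mu}$.

Let $\sigma_w$ use the blocks of the edges on the path through $w$. By induction, after $k$ inner blocks the state vanishes beyond layer $k$, and its part in layer $k$ is supported at the vertex of the path. What remains in earlier layers cannot reach layer $k+1$ during the next block. Therefore
\[
s_wY_w\geq\alpha^{-1}(1-e^{-1})^2e^{-10L/\sqrt\mu},
\]
which implies (\ref{eq:goal}). As the first approximation, replace $\phi(t)$ by a step function so close to it that (\ref{eq:goal}) still holds.

\subsection{Realization by coefficients with two values}\label{sec:two}

Now only finitely many values of $\ell$ occur. Apart from $0$, they lie on four quarter circles. They are therefore among the vertices of a closed polygon $0=\ell_0,\ell_1,\dots,\ell_M=0$ of length at most $8+2\pi$. Add a detour so that the length is exactly $15$. Taking consecutive vertices to be distinct, put
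\[
\theta_i=|\ell_i-\ell_{i-1}|/15,\qquad d_i=(\ell_i-\ell_{i-1})/\theta_i.
\]
Then $\sum_i\theta_i=1$ and $|d_i|=15$.

Introduce new states $z_1,\dots,z_M\in\IR^8\otimes\IR^n$. For $0\leq j\leq M$ consider the quadratic form
\begin{equation}\label{eq:Q}
Q_{q,j}(x,z)=|x|^2+\sum_i\theta_i\big(g_i^+|z_i-d_i\otimes x|^2+g_i^-|z_i|^2\big)+\rho\,\Big|P_q\sum_i\theta_iz_i\Big|^2,
\end{equation}
where $(g_i^+,g_i^-)=(\rho,1)$ for $i\leq j$, and $(g_i^+,g_i^-)=(1,\rho)$ for $i>j$.

Substitute $\zeta_i=z_i-g_i^+(d_i\otimes x)/(\rho+1)$. Since $\sum_i\theta_ig_i^+d_i=(\rho-1)\ell_j$, completing the squares gives
\[
Q_{q,j}=\alpha|x|^2+(\rho+1)\sum_i\theta_i|\zeta_i|^2+\rho\,\Big|P_q\Big(\sum_i\theta_i\zeta_i+\frac{\rho-1}{\rho+1}\,\ell_j\otimes x\Big)\Big|^2.
\]
By convexity, all $\zeta_i$ are equal at the minimum. Using $P_qP_q^T=I$ and (\ref{eq:par}), we find
\begin{equation}\label{eq:schur}
\min_zQ_{q,j}(x,z)=\alpha|x|^2+\frac{\rho(\rho+1)}{2\rho+1}\Big(\frac{\rho-1}{\rho+1}\Big)^2|P_q(\ell_j\otimes x)|^2=\alpha\,x^TF(q,\ell_j)x.
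\end{equation}

Consider the LSS with state $\xi=(x,z)$, modes $(q,j)$ and mass matrix $\operatorname{diag}(\alpha I,\tau I)$, in which $-A$ is the matrix of $Q_{q,j}$. Input and output act on $x$ as before. On each interval where $q$, $j$ and $u$ are constant, this is a linear singularly perturbed system with a negative definite fast block. As $\tau\to0$, the component $z$ stays bounded, and $x$ converges uniformly to the solution of the system given by the Schur complement \cite[Chapter 2]{KKO}. By (\ref{eq:schur}), that is the system of Section~\ref{sec:ideal}. As the second approximation, fix $\tau>0$ so small that (\ref{eq:goal}) holds.

\subsection{Control through the switching frequency}\label{sec:cap}

It remains to remove the index $j$ from the set of modes. We encode it in the speed of switching among three \emph{phases} if $D\geq3$, and among two phases if $D=2$. The final modes are the pairs consisting of $q$ and a phase, so there are at most $D$ of them.

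Each of the $2M$ terms of (\ref{eq:Q}) that depend on $j$ has the form $\theta g|T\xi|^2$, with a fixed matrix $T$ and $g=g_i^\pm$. Replace it by
\begin{equation}\label{eq:cap}
\theta\,\big[g_0|T\xi|^2+g_1\big(\beta|\psi-T\xi|^2+\beta'|\psi|^2\big)\big].
\end{equation}
Here $\psi$ is a new vector of states, one for each term, with mass matrix $\theta g_1mI$. The positive constants $g_0,g_1,m$ are chosen below. The pair $(\beta,\beta')$ depends on the phase as follows, where $k=16\rho$:
\[
\begin{array}{c|ccc|cc}
&\multicolumn{3}{c|}{D\geq3}&\multicolumn{2}{c}{D=2}\\
\text{phase}&1&2&3&1&2\\ \hline
\text{terms }g_i^+&(k,1)&(1,k)&(k,1)&(k^3,1)&(k,k^2)\\
\text{terms }g_i^-&(k,1)&(k,1)&(1,k)&(k^2,1)&(1,k^2)
\end{array}
\]

We use two periodic patterns. For $D\geq3$, pattern I spends equal times in phases $1$ and $2$, and pattern II spends equal times in phases $1$ and $3$. For $D=2$, the fraction of the period spent in phase $1$ is $1/k$ in pattern I and $1/2$ in pattern II.

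Let $h>0$ be small. To imitate the index $j$, alternate the two patterns in bursts of length $h^{1/2}$. Choose the periods and masses as follows:
\[
\begin{array}{ll}
\text{period of I: }h^{2M+2j+1},\quad&m=h^{2M+2i}\ \text{ for }g_i^+,\\[1mm]
\text{period of II: }h^{2(M-j)+1},\quad&m=h^{2(M-i)+2}\ \text{ for }g_i^-.
\end{array}
\]
Each former block becomes a block in the new modes.

\medskip
\emph{The limit $h\to0$.} The new state obeys $m\dot\psi=\beta T\xi-(\beta+\beta')\psi$. The term (\ref{eq:cap}) contributes
\[
-\theta\,T^T\big[g_0T\xi+g_1\beta(T\xi-\psi)\big]
\]
to the equation for $\xi$. We have $|\psi(t)|\leq\sup_{t'\leq t}|T\xi(t')|$. By Gronwall's inequality, $\xi$ and $\dot\xi$ are thus bounded during each experiment, uniformly in $h$.

Let $\chi$ solve $m\dot\chi=\beta-(\beta+\beta')\chi$ with $\chi(0)=0$, so that $0\leq\chi\leq1$. Then
\[
m\,\tfrac d{dt}(\psi-\chi T\xi)=-(\beta+\beta')(\psi-\chi T\xi)-m\chi T\dot\xi.
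\]
Hence $\psi=\chi T\xi+O(m)$, and $\beta(T\xi-\psi)=\beta(1-\chi)T\xi+O(m)$.

Denote averages over a period of the current pattern by a bar. Transients at the start of a burst are negligible, since $m$ and the period are $o(h^{1/2})$. There are two regimes.
\begin{itemize}
\item[(F)] If $m$ is negligible compared with the period, then $\chi$ relaxes to $\beta/(\beta+\beta')$ within each phase. The mean of $\beta(1-\chi)$ tends to $\overline{\beta\beta'/(\beta+\beta')}$.
\item[(S)] If the period is negligible compared with $m$, then $\chi$ tends to the constant $\bar\beta/(\bar\beta+\bar\beta')$. The mean of $\beta(1-\chi)$ tends to $\bar\beta\bar\beta'/(\bar\beta+\bar\beta')$.
\end{itemize}
While $j$ is fixed, the bounded function $\beta(1-\chi)$ therefore converges weakly to a constant $\Gamma$, the average of the values for the two patterns. By the Arzel\`a--Ascoli theorem and uniqueness for the limit equation, $\xi$ converges uniformly to the solution of the system of Section~\ref{sec:two} with $g$ replaced by $g_0+g_1\Gamma$.

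\medskip
\emph{The effective coefficients.} A term $g_i^+$ is always in regime (F) under pattern II. Under pattern I it is in regime (S) exactly when $i\leq j$. A term $g_i^-$ is always in regime (S) under pattern I. Under pattern II it is in regime (S) exactly when $i>j$.

For each term, $\Gamma$ thus takes only two values: $\Gamma_{\rm on}$ when we need $g=\rho$, and $\Gamma_{\rm off}$ when we need $g=1$. The table gives the following bounds.
\begin{itemize}
\item For $D\geq3$, we have $\Gamma_{\rm off}=k/(k+1)\leq1$ and $\Gamma_{\rm on}\geq(k+1)/8$.
\item For $D=2$ and $g_i^+$, regime (F) gives at most $k$. Under pattern I we have $\bar\beta\geq k^2$ and $\bar\beta'\geq k^2/2$. So $\Gamma_{\rm off}\leq k$ and $\Gamma_{\rm on}\geq k^2/6$.
\item For $D=2$ and $g_i^-$, pattern I gives at most $\bar\beta\leq k+1$. Pattern II gives at most $1$ in regime (F), and $(k^2+1)/4$ in regime (S). So $\Gamma_{\rm off}\leq k$ and $\Gamma_{\rm on}\geq k^2/8$.
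\end{itemize}
In all cases $\Gamma_{\rm on}\geq2\rho\,\Gamma_{\rm off}$. Choose
\[
g_1=\frac{\rho-1}{\Gamma_{\rm on}-\Gamma_{\rm off}},\qquad g_0=1-g_1\Gamma_{\rm off}\geq\frac12.
\]
Then $g_0+g_1\Gamma$ has exactly the values required in (\ref{eq:Q}). As the third approximation, fix $h$ so small that (\ref{eq:goal}) holds, and call the resulting system $\Sigma_s$.

\medskip
\emph{The contrast.} Let $S$ be the matrix of the final quadratic form, with the term containing $P_q$ deleted and with each $\beta,\beta'$ replaced by its minimum over the phases. It is positive definite, and its form dominates $|x|^2+\frac12\sum_i\theta_i|z_i|^2$. Hence the input and output vectors are normalized as required, and the deleted term is at most $2\rho S$.

Each coefficient $\beta,\beta'$ varies by the factor $k$ if $D\geq3$, and by $k^2$ if $D=2$. Every mode therefore satisfies $S\leq-A\leq\kappa S$, because
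\[
k+2\rho=18\rho=\kappa\quad(D\geq3),\qquad k^2+2\rho\leq(18\rho)^2=\kappa\quad(D=2).
\]
So $\Sigma_s\in\cC_s(D,\kappa)$, and Proposition~\ref{prop:sym} is proved. \sq

\pf{Theorem~\ref{thm:main}}
For the upper bounds, take $p=\lceil2c\ln(11/\varepsilon)\rceil$ in Proposition~\ref{prop:upper}. If $\varepsilon\leq1/11$, then $p\leq5c\ln(1/\varepsilon)$.

For the lower bounds, take $\kappa_0>480^4$, and let $L$ be the largest integer allowed by the condition on $\varepsilon$ in Proposition~\ref{prop:gen} or~\ref{prop:sym}. For a sufficiently small absolute $\varepsilon_0$ we have $L\geq24$. Moreover, $L$ is then at least an absolute multiple of $\kappa\ln(1/\varepsilon)$ or of $c_*\ln(1/\varepsilon)$, respectively. In both propositions $b^3\geq D$, so $b^{L/8}\geq D^{L/24}$. \sq

\section{The role of the coupling matrices}

A very short excursion through several modes has almost no effect on a jump-free system. In a model with coupling matrices, it multiplies the state by a path matrix. We use such excursions to confine the model to a subspace on which its jumps can be undone.

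\pf{Theorem~\ref{thm:zeno}}
In this proof $A_q,B_q,C_q,K_{p,q}$ are the matrices of $\hat\Sigma$, normalized so that $E_q=I$. Put $K_{q,q}=I$.

\emph{Reduction.} In mode $q$, consider the span of all vectors
\[
e^{A_qt_k}K_{q_{k-1},q}\cdots K_{q_1,q_2}e^{A_{q_1}t_1}B_{q_1},\qquad t_i\geq0,
\]
and the common kernel of all rows $C_{q_k}e^{A_{q_k}t_k}\cdots K_{q,q_2}e^{A_qt_1}$. Both families of subspaces are invariant under the matrices $A_q$ and $K_{p,q}$. Restrict to the first, and factor out its intersection with the second. This preserves the input-output map and can only remove eigenvalues of loop matrices.

We may therefore assume that, in each mode, the states reached by finite experiments span the state space. We may also assume that the functionals $\hat x\mapsto\int v\hat y\,dt$, taken over finite continuations with zero input and $v\in L_2$, span its dual.

\emph{Inserting excursions.} Let $\cK_{p,q}$ be the closure of the set of path matrices from $p$ to $q$. Take a switching signal on $[0,T]$, and mark finitely many instants, including all switches. At a marked instant between modes $p$ and $q$, where $p=q$ is allowed, reset the state of $\hat\Sigma$ by any matrix in $\cK_{p,q}$ in place of $K_{p,q}$. Then
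\begin{equation}\label{eq:insert}
\|y-\hat y\|_{L_2(0,T)}\leq\varepsilon\|u\|
\end{equation}
still holds, with $y$ the unmodified output of $\Sigma$. For path matrices, traverse each path during a time that tends to zero, and use that $\Sigma$ is jump-free. The general case follows by continuity.

Apply (\ref{eq:insert}) with one reset $Z\in\cK_{p,q}$ between a fixed past experiment and a fixed continuation. The associated functional, evaluated at $Z\hat x$, is bounded independently of $Z$. By the spanning properties, $\cK_{p,q}$ is bounded, and hence compact.

\emph{Undoing the jumps.} The set $\cK=\cK_{1,1}$ is a compact semigroup. If a matrix $Z$ has bounded powers, then a sequence $Z^{k_i}$ with $k_i\to\infty$ converges to the spectral projector $Z^\infty$ for its eigenvalues of modulus one. Let $r$ be the least rank of an element of $\cK$. Applying this fact to an element of rank $r$ gives a projector $\Pi\in\cK$ of rank $r$.

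Let $Z_q=\Pi K_{q,1}K_{1,q}\Pi$. The projector $Z_q^\infty$ has rank at least $r$ and satisfies $Z_q^\infty=\Pi Z_q^\infty\Pi$, so it equals $\Pi$. A limit point $Z_q'\in\Pi\cK\Pi$ of the corresponding sequence $Z_q^{k_i-1}$ therefore satisfies $Z_q'Z_q=\Pi$.

Let $X_q$ be the restriction of $K_{1,q}$ to the range of $\Pi$. Let $W_q=Z_q'K_{q,1}$, regarded as a map into that range. Then
\[
W_qX_q=I,\qquad X_qW_p\in\cK_{p,q}.
\]
Define a jump-free system $\tilde\Sigma$ of order $r$ by
\[
\tilde E=I,\qquad\tilde A_q=W_qA_qX_q,\qquad\tilde B_q=W_qB_q,\qquad\tilde C_q=C_qX_q.
\]

\emph{Passing to the limit.} Given $\sigma$ and $u$ on $[0,T]$, mark the points $t_i$ of a partition that contains all switches. At each of them use the reset $X_qW_p$. The state just after $t_i$ has the form $X_qz_i$, where $q$ is the mode on $(t_i,t_{i+1})$. With $h_i=t_{i+1}-t_i$,
\[
z_{i+1}=\big(I+h_i\tilde A_q+O(h_i^2)\big)z_i+\int_{t_i}^{t_{i+1}}\big(\tilde B_q+O(h_i)\big)u\,dt.
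\]
This is a consistent one-step scheme for $\tilde\Sigma$. By the discrete Gronwall inequality, $\hat y$ converges to the output $\tilde y$ as the mesh tends to zero. Now (\ref{eq:insert}) gives $\dist(\Sigma,\tilde\Sigma)\leq\varepsilon$.

Finally, if $Z$ is a loop matrix at mode $q$, then $K_{q,1}Z^\infty K_{1,q}\in\cK$. Hence $r\leq\operatorname{rank}Z^\infty$, which is the asserted bound. \sq

The two-mode Loewner model of \cite[Lemma 4.4]{GPA} has $\hat E_q=-\IL_q$, $\hat K_{1,2}=\Xi_1$ and $\hat K_{2,1}=\Xi_2$. For a jump-free original, these data matrices are
\[
\IL_q=-\cO_qE\cR_q,\qquad\Xi_1=\cO_2E\cR_1,\qquad\Xi_2=\cO_1E\cR_2,
\]
where $\cR_q$ and $\cO_q$ are the generalized controllability and observability matrices. Theorem~\ref{thm:zeno} with order zero gives the following test.

\begin{corollary}\label{cor:loewner}
Let $\hat\Sigma$ be a real two-mode Loewner model of a jump-free LSS $\Sigma$, with $\IL_1$ and $\IL_2$ invertible. If $\IL_1^{-1}\Xi_2\IL_2^{-1}\Xi_1$ has no eigenvalue of modulus one, then
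\[
\dist(\Sigma,\hat\Sigma)\geq\dist(\Sigma,0).
\]
\end{corollary}

\begin{example}
{\rm Suppose that $E=E^T>0$, and that $\cO_q=\cR_q^T$ is real and has full row rank. The eigenvalues of $\IL_1^{-1}\Xi_2\IL_2^{-1}\Xi_1$ are then the squared cosines of the principal angles between the ranges of $\cR_1$ and $\cR_2$, in the inner product given by $E$. So the corollary applies whenever these ranges intersect trivially, however many samples are matched.}
\end{example}

\begin{remark}
{\rm The corollary relies on arbitrarily fast switching. It does not conflict with the accuracy reported in \cite{GPA} for particular signals. Coupling matrices may still be useful when a minimum dwell time is imposed.}
\end{remark}

\section{Summary and conclusions}

Coercive jump-free LSS can be reduced under arbitrary switching to an order that depends only on the accuracy, the contrast and the number of modes. Stability is preserved. The order is polynomial in $1/\varepsilon$, and no reduction to an LSS achieves exponential convergence uniformly over the class when the contrast is large. In that regime the exponent is of order $\kappa\log D$, and of order $\sqrt\kappa\log D$ for three or more symmetric modes.

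Coupling matrices cannot improve the worst-case error for any individual jump-free system. For a Loewner model, the number of eigenvalues of modulus one of its loop matrix bounds the number of states that are useful under arbitrary switching.

Three limitations remain. For two symmetric modes we have not closed the gap between $\kappa^{1/4}$ and $\kappa^{1/2}$. The lower bounds concern the matrix classes of Definition~\ref{def:class}, so a particular heat conduction model may be much easier to reduce. Finally, Procedure 2 uses the system matrices, and its constants are too large for practical order selection. We do not know whether the same rates can be reached from a comparable number of transfer function samples alone.

\end{document}
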